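# Locking across temperatures of the large deviations in the free energy of the Sherrington–Kirkpatrick model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study samples of unusually low free energy in the Sherrington–Kirkpatrick model with Gaussian couplings and zero field, at several temperatures at once. Fix $T_0<T_c$ and divide the deviation of the free energy at each $T\in[0,T_0]$ by $\sqrt{2T\dot q(0)}$, where $q(x)$ is Parisi's order parameter. We prove that, for small fixed $\delta$ and large $N$, the probability that some two of these rescaled deviations differ by $\delta$ is at most $\exp(-cN\delta^{7/6})$. Each of them reaches $\delta$ at the much smaller cost $N\delta^{6/5}$. This gives a sharp lower bound: to leading order in $\delta$, being rare at all these temperatures costs no more than being rare at one. It also extends Kondor's law to products of partition functions at different temperatures below $T_c$, with small replica numbers of either sign.

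## I. Introduction

The large deviations of a disordered system are usually computed for one observable at a time. A sample, however, has a free energy at every temperature, and one can ask whether the rare samples at different temperatures are the same. There are several reasons to ask.

- Rare samples are most easily studied numerically at $T=0$, while the analytic expansions start from $T_c$.
- Equilibrium states change chaotically with temperature, so one might expect the rare samples to change as well.
- At one temperature, the expansion in the replica number starts at a surprisingly high order. Combining temperatures might push the cancellation further.

For the Sherrington–Kirkpatrick (SK) model the basic quantity is $\Phi(n,T)=-\lim_N (T/nN)\ln\mathbb E Z^n$. Kondor [2] found that near $T_c=1$ it departs from the typical free energy only at order $n^5$. Parisi and Rizzo [1] argued that at every $T<1$
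$$\Phi(n,T)=f_{typ}-\tfrac{9}{640}(\beta n)^5\,(T\dot q(0))^3+\dots ,\qquad n>0 .\tag{1}$$
This corresponds to a rate function with exponent $6/5$.

Much of this is now rigorous. Talagrand [3] obtained a variational formula for $\Phi$, and the ground state is treated in [4]. Lopatto [5] proved full replica symmetry breaking at all $0<T<1$. Aronow and Lopatto [6] proved two-sided bounds with exponent $6/5$, down to $T=0$, and Pei [7] proved (1) with its constant at each fixed $0<T<1$. All these results concern a single temperature. For two temperatures, chaos was predicted in [8], following the low-order analysis of [10], and proved in [9].

We show that, despite chaos, *the low-free-energy deviations at all temperatures below $T_c$ are, to leading order, multiples of one random variable*. Given a sample that is rare at one temperature, we construct a Thouless–Anderson–Palmer (TAP) state which shows that it is rare at any other.

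We rely on Guerra's bound, on the generalized TAP theorem of Chen, Panchenko and Subag [11], and on the preprints [5] and [7]. TAP states in rare samples at one temperature were studied in [13, 14].

Section II states the results and Section III collects the tools. Section IV proves the theorem from three propositions, and Section V discusses its limits. The technical proofs are in the appendices.

## II. Joint Sample Complexity

For vectors in $\mathbb R^N$, write $\langle\cdot\rangle$ for the average over sites, $\langle a,b\rangle=N^{-1}\sum_i a_ib_i$ and $\|a\|^2=\langle a,a\rangle$. Let $J$ be a symmetric matrix with independent centered Gaussian entries of variance $(1+\delta_{ij})/N$, and put
$$H(m)=\tfrac12\langle m,Jm\rangle,\qquad Z=\sum_{\sigma\in\{\pm1\}^N}e^{\beta NH(\sigma)},\qquad f_J(T)=-\frac TN\ln Z .$$
Here $\beta=1/T$ and $f_J(0)=-\max_\sigma H(\sigma)$. Let $f_{typ}=\lim_N\mathbb E f_J$.

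For $0<T<1$, let $\dot q(0)$ be the reciprocal of the density of the Parisi measure at zero. Define
$$\kappa(T)=(2T\dot q(0))^{-1/2},\qquad Y_T=\kappa(T)\,\big(f_{typ}(T)-f_J(T)\big).$$
We abbreviate $\mathcal E[A]=\limsup_N N^{-1}\ln\mathbb EA$.

In these variables, Theorem 1 of [7] says that for fixed $T\in(0,1)$, as $s,\delta\downarrow0$,
$$\lim_N\frac1N\ln\mathbb Ee^{sNY_T}\sim\frac{9s^6}{5120},\qquad -\lim_N\frac1N\ln\mathbb P(Y_T\ge\delta)\sim a_*\delta^{6/5},\tag{2}$$
with $a_*=\frac56(2560/27)^{1/5}$. Thus the $Y_T$ have the same tails. Our result is that they are nearly the same random variable.

**Theorem 1.** *The limit $\kappa(0)=\lim_{T\downarrow0}\kappa(T)$ exists in $(0,\infty)$. For every $T_0\in(0,1)$ there are $C,s_0>0$ such that $\Omega=\sup_{T,\tilde T\in[0,T_0]}|Y_T-Y_{\tilde T}|$ satisfies*
$$\mathcal E\big[e^{sN\Omega}\big]\le Cs^7,\qquad 0<s\le s_0 .\tag{3}$$

In the corollaries, a statement about $\lim_N$ holds for both the upper and the lower limit.

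**Corollary 2.** *Fix $T_0\in(0,1)$. For small fixed $\delta>0$ and large $N$, $\mathbb P(\Omega\ge\delta)\le e^{-cN\delta^{7/6}}$. As $\delta\downarrow0$,*
$$-\lim_N\frac1N\ln\mathbb P\big(Y_T\ge\delta\ \text{ for all }T\in[0,T_0]\big)\sim a_*\delta^{6/5},\tag{4}$$
*and the same holds with "for some" in place of "for all". Conditionally on $Y_T\ge\delta$ at one $T\le T_0$, with $\delta$ small, we have $\Omega\le C\delta^{36/35}$ with probability tending to one.*

*Proof.* The first bound is Markov's inequality with $s=c\delta^{1/6}$. Take $d=C\delta^{36/35}$ with $C$ large, so that $\mathbb P(\Omega\ge d)\le e^{-2a_*N\delta^{6/5}}$. Outside this event every $Y_T$ is within $d=o(\delta)$ of $Y_{T_0}$. Now apply (2) at $T_0$. ∎

**Corollary 3.** *Fix $T_1,\dots,T_k\in[0,1)$. For real $s_j$ with $|s|=\sum_j|s_j|\to0$,*
$$\lim_N\frac1N\ln\mathbb E\exp\Big(N\sum_js_jY_{T_j}\Big)=\frac9{5120}\Big(\sum_js_j\Big)_+^6+o(|s|^6).\tag{5}$$
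*If $\sum_js_j=0$, the left side is $O(|s|^7)$.*

*Proof.* Take $T_0\ge\max_jT_j$. The sum differs from $(\sum_js_j)Y_{T_0}$ by at most $|s|\Omega$. Apply Hölder's inequality in both directions, with an exponent close to one, and use (2) and (3). Negative exponential moments of $Y_{T_0}$ have zero growth rate, by the remark after (12) below. ∎

With $s_j=\beta_jn_j/\kappa(T_j)$, equation (5) computes $\mathbb E\prod_jZ(T_j)^{n_j}$. Kondor's term therefore cancels on a whole hyperplane of replica numbers.

## III. The Replica-Symmetry-Breaking Solution

From now on $0<T\le T_0$. The constants $c,C$ and those in $O(\cdot)$ depend only on $T_0$, unless a subscript says otherwise. Terms $o(1)$ may depend on all fixed parameters.

An event is *negligible* if its probability is eventually below $e^{-KN}$ for every $K$. Our free energies are bounded by $C(1+\|J\|)$. By Hölder's inequality, neither negligible events nor errors $\eta(1+\|J\|)$ with $\eta\to0$ affect their exponential moments.

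### A. The Parisi Equation

Let $\mu$ be the Parisi measure and $\gamma(t)=\beta\mu([0,t])$. Let $u$ solve
$$u_t+\tfrac12(u_{xx}+\gamma u_x^2)=0,\qquad u(1,x)=T\ln2\cosh\beta x .\tag{6}$$
Then $-f_{typ}=\mathcal P:=u(0,0)-\frac12\int_0^1t\gamma\,dt$, and $\gamma$ minimizes this functional [15, 16].

We use the following from [5, Theorem 1.1 and Proposition 3.1]. *The support of $\mu$ is an interval $[0,q_*]$ with $0<q_*<1$. The measure has a smooth density on $[0,q_*)$, and $u_{xxx}\le0$ for $x\ge0$.*

For $t\ge q_*$ we have $\gamma=\beta$ and $u=u(1,x)+\beta(1-t)/2$. We use these formulas also for $t>1$.

Let $dX=\gamma u_x\,dt+dW$ with $X_0=0$, and write $E$ for its expectation. Put $M_t=u_x(t,X_t)$, $D_t=u_{xx}(t,X_t)$ and $\Gamma(t)=EM_t^2$. Then
$$dM=D\,dW,\qquad dD=-\gamma D^2dt+u_{xxx}\,dW .$$
The first variation of the Parisi functional is $\frac12\int\delta\gamma\,(\Gamma-t)\,dt$ [17]. Hence
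$$\int_0^1(\hat\gamma-\gamma)(\Gamma-t)\,dt\ge0\tag{7}$$
whenever $T\hat\gamma$ is a distribution function on $[0,1]$, and $\Gamma(t)=t$ on $[0,q_*]$.

With $\chi(t)=\int_t^1\gamma$, it follows that for $t<q_*$
$$ED_t^2=1,\qquad Eu_{xxx}^2=2\gamma\,ED_t^3,\qquad ED_t=\chi(t).\tag{8}$$
The last identity uses $ED_{q_*}=\beta(1-q_*)$. In particular $\chi(0)=D_0=1$. Therefore $\gamma(t)\le1/(1-t)$ and $q_*\ge1-T$. We set $t_0=(1-T_0)/2$.

For $|a|\le1$ define
$$u^*(t,a)=\sup_x\{ax-u(t,x)\},\qquad V(t,a)=u^*(t,a)+u(0,0)-\tfrac12\int_0^tt'\gamma(t')\,dt'.$$
Let $D(t,a)=1/V_{aa}$. This is $u_{xx}$ at the point $x=V_a$, and it vanishes at $a=\pm1$. Equation (6) becomes
$$V_t=\tfrac12\big(D+\gamma\,(a^2-t)\big).\tag{9}$$
By Itô's formula, $\frac d{dt}EV(t,M_t)=ED_t+\frac12\gamma(\Gamma-t)$. This equals $\chi$ below $q_*$ and $\chi+\frac\beta2(t-\Gamma)$ above it. Using (7) with $\hat\gamma=\beta1_{[q,1]}$, we get
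$$EV(q,M_q)\ge\int_0^q\chi\,dt=q\chi(q)+\int_0^qt\gamma\,dt ,\qquad q\le1,\tag{10}$$
with equality for $q\le q_*$.

The next lemma is proved in Appendix A.

**Lemma 4.** *The following hold uniformly in $0<T\le T_0$.*

*(a) For $j\ge1$ and $t\le1-\eta$, $|\partial_x^ju|\le C_{j,\eta}$. The functions $V(t,\cdot)$ for $t\le1$, and $D(t,\cdot)$ for $t\le1-\eta$, are bounded and equicontinuous. Moreover $|V_a|\le C+|\ln(1-|a|)|$.*

*(b) We have $c\le\kappa\le C$, and for $t\le t_0$*
$$\gamma(t)=2\kappa^2t+O(t^2),\qquad u_{xx}=1+\kappa(t-x^2)+O\big((t+x^2)^2\big).$$
*In particular $\gamma(t)\ge ct$ on $[0,1]$.*

*(c) If $m\in[-1,1]^N$ and $\|m\|^2=q$, then $\langle D(q,m)\rangle\le\chi(q)+(1-q)^{1/4}$.*

*(d) $1-q_*\le2T^2$.*

### B. The TAP Functional

A *state* is a point $m\in[-1,1]^N$. Its *depth* is $q=\|m\|^2$, and $\nu_m$ is the empirical law of its coordinates. For a law $\nu$ with second moment $q$, put
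$$\mathcal T(\nu)=\inf_{\hat\gamma}\Big\{-\int\hat u^*(q,a)\,d\nu(a)-\frac12\int_q^1t\hat\gamma\,dt\Big\},$$
where $\hat\gamma$ is as in (7) and $\hat u$ is the corresponding solution of (6).

Theorem 1 of [11] states the following. *Given $K,\eta>0$, if $\delta$ is small and $k$ is large, then for large $N$, with probability at least $1-e^{-KN}$, every state satisfies*
$$\Big|\frac T{kN}\ln\sum e^{\beta N\sum_lH(\sigma^l)}-H(m)-\mathcal T(\nu_m)\Big|\le\eta .\tag{11}$$
*The sum is over $\sigma^1,\dots,\sigma^k$ whose overlaps with $m$ and with each other are within $\delta$ of $q$.*

Choosing $\hat\gamma=\gamma$ gives $H(m)+\mathcal T(\nu_m)\le\mathcal P+\mathcal F(m)$, where
$$\mathcal F(m)=H(m)-\langle V(q,m)\rangle .$$
We put $G=\max_m\mathcal F(m)$. Since $\mathcal F(0)=0$, we have $G\ge0$.

**Lemma 5.** *Let $m'$ be a random state and $\delta>0$. There is an event of probability at least $c_\delta>0$, independent of $N$, with the following properties. Conditionally on it, $\|m'\|^2$ lies in an interval of length $\delta$. If $m$ is the conditional mean and $v=m'-m$, then $|\langle v,m\rangle|\le\delta$, and $\langle v,e\rangle$ has conditional variance at most $\delta$ for every unit vector $e$.*

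*Proof.* First restrict the depth. Suppose some $\langle v,e\rangle$ has variance above $\delta'$, and split according to its sign. Both parts have probability at least $\delta'/8$, and on one of them the squared norm of the mean increases by at least $\delta'^2/4$. Keep that part and repeat. The procedure stops within $4/\delta'^2$ steps.

Finally discard the event $|\langle v,m\rangle|>\delta/2$. If $\delta'$ is small enough, this changes the mean and the variances as little as we wish. ∎

Apply the lemma to the Gibbs measure, with a sufficiently small parameter. Then $k$ independent replicas satisfy the constraints in (11) with probability bounded below. So for each $\eta>0$, outside a negligible event,
$$\max_m\{H(m)+\mathcal T(\nu_m)\}-\eta\ \le\ -f_J\ \le\ \mathcal P+G+\eta .\tag{12}$$
A comparison of this kind is obtained in [14] through Ramsey's theorem. Taking $m=0$ shows that $\{Y_T<-\eta\}$ is negligible.

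### C. Guerra's Bound

Let $\varphi_i$ be continuous functions on compact sets $I_i\subset\mathbb R$. Let $\hat\gamma\ge s\ge0$ be bounded and nondecreasing on $[0,\rho]$. Let $\Psi_i$ solve the equation in (6) with $\hat\gamma$ and with $\Psi_i(\rho,y)=\max_{v\in I_i}\{yv+\varphi_i(v)\}$. Then
$$\frac1{sN}\ln\mathbb E\exp\Big(sN\max_{\|v\|^2=\rho}\{H(v)+\langle\varphi(v)\rangle\}\Big)\le\langle\Psi(0,0)\rangle-\frac12\int_0^\rho t\hat\gamma\,dt .\tag{13}$$
At $s=0$ the left side means the expected maximum.

This is Guerra's bound [15] in the form of [3]. The interpolation uses only the covariance of $H$ and the constancy of $\|v\|$. One applies it to finite sets and sends the auxiliary temperature to zero.

If the constraint is relaxed to $\rho-\delta\le\|v\|^2\le\rho$, the bound increases by at most $\frac\delta2\int\hat\gamma+o(1)$. To see this, restore the norm with one extra coordinate in $[0,\sqrt{N\delta}]$. Its couplings can only increase the left side, by Jensen's inequality, and its function $\Psi$ contributes the stated error.

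## IV. Comparison of Two Temperatures

After rescaling by $\kappa$, the functionals $\mathcal F$ at two temperatures almost agree at small depth. We must therefore show that the relevant deviations are carried by shallow states. We do this by resampling a small part of the disorder. The response of a state to resampling is measured by
$$R(m)=q\langle D(q,m)\rangle-H(m).$$
Below, $s,r>0$ are smaller than a constant depending on $T_0$. Statements about a sample are made on the event $\|J\|\le3$, whose complement has probability at most $e^{-cN}$.

**Proposition 6** (Appendix B). *(a) $\mathcal E[e^{sNG}]\le Cs^6$.*

*(b) Outside an event of probability $e^{-cNr^4+o(N)}$, every state with $q\ge r$ and $\mathcal F(m)\ge-cr^3$ has $R(m)\le-cq^3$.*

Let $J'$ be an independent copy of $J$, and put
$$J^\epsilon=\sqrt{1-\epsilon}\,J+\sqrt\epsilon\,J',\qquad G^\epsilon(J)=\frac1{sN}\ln\mathbb E'e^{sNG(J^\epsilon)} .$$

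**Proposition 7** (Appendix C). *Suppose $\gamma(r)\ge s$. For small fixed $\epsilon>0$, outside a negligible event, $G^\epsilon\le\max_m\{\mathcal F(m)+e(m)\}$, where*
$$e(m)=\begin{cases}C\sqrt\epsilon,&q\le r,\\[2pt] \frac\epsilon2\big(R(m)+\frac12sq^2\big)+C_T\,\epsilon^{3/2},&q>r.\end{cases}$$

**Proposition 8** (Appendices D–F). *Let $T,\tilde T\in(0,T_0]$. There is $\eta=\eta(r,T)>0$ such that the following holds outside an event of probability $e^{-Nr^6+o(N)}$. If some state with $q\le r$ has $\mathcal F(m)\ge G-\eta$ at temperature $T$, then $Y_{\tilde T}\ge\kappa(T)\,G-Cr^6$.*

*Proof of Theorem 1.* Put $U=Y_{\tilde T}/\kappa(T)$ and $\Lambda=\mathcal E[e^{sN(G-U)}]$, which is finite.

The gradients of $G$ and $U$ with respect to $J$ are positive semidefinite matrices, so their trace product is nonnegative. Gaussian integration by parts, as in Pitt's inequality [18], shows that $\mathbb E\,e^{sNG(J^\epsilon)}e^{-sNU(J)}$ is nondecreasing in $\epsilon$. Hence
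$$\Lambda\le\mathcal E\big[e^{sN(G^\epsilon-U)}\big].\tag{14}$$
Take $r=Ls$ with $L$ a large constant, and then take $\epsilon$ small. Split the expectation in (14) into three parts.

1. Let $B$ be the union of $\{\|J\|>3\}$ and the exceptional events of the three propositions. By Jensen's inequality, $\mathbb Ee^{3sNG^\epsilon}\le\mathbb Ee^{3sNG}$. Also $\mathcal E[e^{-3sNU}]\le0$. Hölder's inequality and Proposition 6(a) bound the growth rate of the contribution of $B$ by $Cs^6-r^6/3\le0$.

2. Suppose $B$ fails and some state with $q\le r$ has $\mathcal F\ge G-\eta$. Then Propositions 7 and 8 give $G^\epsilon-U\le Cr^6$.

3. In the remaining case $G^\epsilon\le G-c\epsilon r^3$. Indeed, states with $q\le r$ or with $\mathcal F<-cr^3$ lie below $G$ by an amount independent of $\epsilon$. Every other state has $R+sq^2/2\le-cq^3+sq^2/2\le-cr^3/2$, because $L$ is large.

Thus
$$\Lambda\le\max\{0,\ Csr^6,\ \Lambda-cs\epsilon r^3\},$$
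which forces $\Lambda\le Cs^7$. By (12) and Lemma 4(b),
$$\mathcal E\big[e^{sN|Y_T-Y_{\tilde T}|}\big]\le Cs^7$$
uniformly in the two positive temperatures.

Both $f_J$ and $f_{typ}$ are $\ln2$-Lipschitz in $T$, and the set of pairs $(T,\kappa(T))$ is bounded. A finite net therefore lets us take the supremum over the closure of this set inside the exponential.

If $(0,\kappa_0)$ lies in the closure, Hölder's inequality shows that $\kappa_0(f_{typ}(0)-f_J(0))$ obeys the first asymptotic relation in (2). This can hold for only one $\kappa_0$. So $\kappa(0)$ exists and (3) follows. ∎

## V. On the High-Temperature Phase and Small Deviations

The locking stops at $T_c$. For $\tilde T\ge1$ the typical free energy is the annealed one, so Markov's inequality gives
$$\mathbb P\big(f_{typ}(\tilde T)-f_J(\tilde T)\ge d\big)\le e^{-Nd/\tilde T}.$$
Deviations of the other sign are negligible, by (11) at $m=0$. Hence a sample conditioned on $Y_T\ge\delta$ at some $T<1$ deviates at $\tilde T$ by only $O_{\tilde T}(\delta^{6/5})$, with probability tending to one.

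Below $T_c$ the same sample deviates by about $\delta/\kappa(\tilde T)$, and $\kappa\to1$ as $\tilde T\uparrow1$ [7, Theorem 5]. The limiting profile of a rare sample therefore jumps at $T_c$. With the numerical value $T\dot q(0)\to0.743368$ quoted in [1], its ground-state shift is about $1.219$ times its free-energy shift just below $T_c$.

All our statements take $N\to\infty$ before $\delta\to0$. The matching argument discussed in [1] would suggest that the typical fluctuations at two temperatures below $T_c$ also have correlation tending to one. We have not proved this, and we do not claim that the power $7$ in (3) is optimal.

## VI. Conclusions

The temperature dependence of the coefficient in (1) is a change of scale of a single random variable. The one-temperature cost $a_*\delta^{6/5}$ is attained by samples that are rare on all of $[0,T_0]$ at once. Mixed moments depend, to leading order, only on $\sum_j\beta_jn_j/\kappa(T_j)$, and the cancellation found by Kondor extends at least one order further when this sum vanishes.

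## Appendix A: Uniform Estimates on the Parisi Solution

We prove Lemma 4.

**(a)** We have $|u_x|\le1$, and $\gamma\le2/\eta$ on $[0,1-\eta/2]$. Parabolic smoothing gives the derivative bounds. Since $\partial_a(D^2)=2u_{xxx}$, the claims about $D$ follow.

Next, $u_x(t,x)=E[\tanh\beta X_1\mid X_t=x]$, and the total drift is at most $\chi(0)=1$. So $1-u_x\le Ce^{-2x}$, which is the bound on $V_a$. Also $0\le u(t,0)\le C$. The claims about $V$ follow.

**(b)** Let $k=-u_{xxxx}(0,0)/2\ge0$. Then $u_{xxx}=-2kx+O(t|x|+|x|^3)$, so (8) gives $\gamma=2k^2t+O(t^2)$. Hence $k=\kappa$. The expansion of $u_{xx}$ follows from (6).

For the lower bound on $\kappa$, put $w=-u_{xxx}$. On $x\ge0$ it is nonnegative and satisfies
$$w_t+\tfrac12w_{xx}+\gamma u_xw_x=-3\gamma u_{xx}w\le0 .$$
The density of $X$ relative to Brownian motion, up to time $t$, is
$$\exp\Big(\gamma(t)u(t,X_t)-\int_{[0,t]}u(t',X_{t'})\,d\gamma(t')\Big).\tag{A1}$$
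For $t=t_0$ it is bounded below on paths that stay in $(0,3)$. Comparison with Brownian motion killed on leaving $(0,3)$ gives
$$w(0,x)\ge cx\int_0^2y\,w(t_0,y)\,dy,\qquad 0\le x\le2 .$$
Since $u_{xx}$ decreases in $|x|$, (8) gives $u_{xx}(t_0,0)\ge1$, while $u_x\le1$ gives $u_{xx}(t_0,2)\le1/2$. Thus $\int_0^2w(t_0,y)\,dy\ge1/2$. As $w\le C$, we obtain $\kappa\ge c$.

**(c)** Put $A=\chi(t)/(1-t)$, $B=(1-t)^{-1/2}$ and $I=(1-a^2)^{3/4}$. We claim that
$$D\le\bar D:=A(1-a^2)+BI .$$
This is clear for $t\ge q_*$, where $D=A(1-a^2)$.

For $t<q_*$, use $A\ge\gamma$, $A'\le AB^2$, $B'=B^3/2$ and $-II''\ge1$. The drift of $D_t-\bar D(t,M_t)$ is then at least
$$D^2B/(2I)-AB^2(1-a^2)-B^3I/2 ,$$
which is nonnegative when $D\ge\bar D$. So $(D-\bar D)_+$ is a bounded submartingale from any starting point, and it vanishes at time $q_*$. This proves the claim, and Jensen's inequality gives (c).

**(d)** By (A1), the convexity of $u$ and Prékopa's theorem, the density of $X_{q_*}$ is $\cosh\beta x$ times an even log-concave function (see also [5, Proposition 4.1]). By (8) and Chebyshev's integral inequality,
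$$\beta^2(1-q_*)=\frac{E\operatorname{sech}^2\beta X_{q_*}}{E\operatorname{sech}^4\beta X_{q_*}}\le\frac{\int\operatorname{sech}}{\int\operatorname{sech}^3}=2 .\qquad∎$$

## Appendix B: The Moments of $G$ and the Deep States

We prove Proposition 6. By uniform continuity it suffices to treat finitely many depths, so fix $q$.

**(a)** Apply (13) with $\varphi_i=-V(q,\cdot)$ and $\hat\gamma=\max(\gamma,s)$. With $\gamma$ in place of $\hat\gamma$, the right side would be zero.

The difference $\hat\gamma-\gamma$ is at most $s$ and is supported in $t\le Cs$. Along the segment from $\gamma$ to $\hat\gamma$, the function $u_{xx}$ therefore changes by $O(s^2)$, and $u_x$ by $O(s^2|x|)$. For $t\le Cs$, the process $X_t$ changes by $O(s^2\sqrt t)$ in $L^2$, so $\Gamma(t)-t=O(s^2t)$ along the segment. The first-variation formula bounds the right side of (13) by $Cs^5$. This is the easy half of Kondor's law, as in [6].

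**(b)** Write $R=\langle\psi(m)\rangle-\mathcal F(m)$ with $\psi=qD(q,\cdot)-V(q,\cdot)$. If $q>q_*$, replace $qD$ by the constant $q\chi(q)$, which has the same site average. By (8) and (10),
$$E\psi(M_q)\le-\int_0^qt\gamma\,dt\le-c_1q^3 .$$

*Depths close to one.* We have $V(1,\cdot)\le V(1,1)=\mathcal P$, so (10) gives $\mathcal P\ge\int_0^1\chi$. By (9), $V(q,1)\ge\mathcal P-(1-q)/2$. Lemma 4(a) and (c) now give
$$\langle\psi(m)\rangle\le q\chi(q)-\mathcal P+o(1)\le-c_1+o(1)$$
as $q\to1$, uniformly in $m$ and $T$. This settles $q\ge1-\eta_0$, for a constant $\eta_0$.

*The other depths.* There is an even polynomial $\pi$, of bounded degree and with bounded coefficients, such that $\langle\pi(m)\rangle\ge\langle\psi(m)\rangle$ at depth $q$ and
$$E\pi(M_q)\le-\tfrac12c_1q^3,\qquad E\big[\pi(M_q)^2+\pi'(M_q)^2\big]\le Cq^3 .$$
For $q$ below a small constant, take the Taylor polynomial of $\psi$ of degree six, add $Ca^8$, and replace $a^2$ by $q$ in the quadratic term. The two bounds follow from $EM_q^2=q$ and $EM_q^{2j}\le C_jq^j$. For larger $q$, use uniform approximation and Lemma 4(a).

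Apply (13) with $s=0$ and $\hat\gamma=\gamma$ to $\mathcal F+\theta\langle\pi(m)\rangle$, with $\theta>0$ small. Since $V_{aa}\ge c$, the terminal condition changes by
$$w(q,x)=\theta\pi(a)+O\big(\theta^2\pi'(a)^2\big),\qquad a=u_x(q,x).$$
The change $w$ of the solution obeys $w_t+\frac12w_{xx}+\gamma u_xw_x+\frac\gamma2w_x^2=0$, with $\gamma\le1/\eta_0$. So $e^{w(t,X_t)/\eta_0}$ is a submartingale, and
$$w(0,0)\le-\tfrac12c_1\theta q^3+C\theta^2q^3\le-2c_2q^3$$
for a suitable constant $\theta$.

At depth $q$ the variance of $H$ is $q^2/2N$. By Gaussian concentration, outside probability $e^{-cNq^4}$ every state of depth $q$ satisfies
$$(1+\theta)\mathcal F+\theta R=\mathcal F+\theta\langle\psi(m)\rangle\le-c_2q^3 .$$
This implies (b). ∎

## Appendix C: Resampling the Disorder

We prove Proposition 7. The concentration step adapts Subag's argument for bands [12, 11].

Fix $J$ and tilt the law of $J'$ by $e^{sNG(J^\epsilon)}$. Let $m'$ be a measurable maximizer for $J^\epsilon$, and let $Q$ be the tilted law conditioned as in Lemma 5. If $S(Q)$ is its relative entropy with respect to the law of $J'$, then
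$$G^\epsilon=E_Q\,\mathcal F_{J^\epsilon}(m')-S(Q)/(sN)+o(1).$$
Round the mean of $m'$ to a point $m$ of a grid of spacing $\delta$ in $[-1+\delta,1-\delta]^N$. Put $v=m'-m$. For some multiple $\rho$ of $\delta$ and all unit vectors $e$,
$$\max_i|E_Qv_i|\le C\delta,\quad E_Q\langle v,e\rangle^2\le C\delta,\quad|\langle v,m\rangle|\le C\delta,\quad\rho-C\delta\le\|v\|^2\le\rho .\tag{C1}$$
Let $q'=q+\rho$. The term $\langle Jm,E_Qv\rangle$ is $O(\delta)$, so
$$G^\epsilon\le\sqrt{1-\epsilon}\,H(m)+\Theta_{m,\rho}(J)+o_\delta(1),$$
$$\Theta_{m,\rho}=\sup\Big\{E_Q\big[\sqrt{1-\epsilon}\,H(v)+\sqrt\epsilon\,H'(m+v)-\langle V(q',m+v)\rangle\big]-\frac{S(Q)}{sN}\Big\}.$$
Here $H'$ is built from $J'$, and $o_\delta(1)$ vanishes when $N\to\infty$ and then $\delta\to0$. The supremum is over all laws $Q$ and maps $J'\mapsto v$ that obey (C1) and keep $m+v$ in the cube.

**Concentration.** The matrix $E_Qvv^{\mathsf T}/N$ has norm at most $C\delta$ and bounded trace. So $E_QH(v)$, a linear function of $J$, has variance at most $C\delta/N$. Thus $\Theta_{m,\rho}$ exceeds its mean by $\eta$ with probability at most $e^{-cN\eta^2/\delta}$. There are only $(C/\delta)^{N+1}$ pairs $(m,\rho)$, and $\delta$ is arbitrarily small. It remains to bound $\mathbb E\Theta_{m,\rho}$.

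**The case $q>r$.** Put
$$x_i=V_a(q,m_i),\qquad K(t)=\int_{q+t}^{q'}\gamma,\qquad y_i=x_i+m_iK(0).$$
By (C1) and Lemma 4(a), adding $\langle y,v\rangle$ inside $\Theta$ costs $o_\delta(1)$. The entropy inequality and Jensen's inequality then bound $\mathbb E\Theta$ by $(sN)^{-1}\ln\mathbb E\mathbb E'\exp(sN\max_v\{\cdots\})$.

For $v\perp m$ we have, as processes in $v$,
$$H'(m+v)\overset{d}{=}H'(m)+\sqrt q\,\langle g,v\rangle+H''(v).$$
The three terms are independent, $g$ is a standard Gaussian vector, and $H''$ is a copy of $H$. Our $v$ is within $C\delta/\sqrt r$ of $m^\perp$, so using this representation costs $o_\delta(1)$. The term $\sqrt\epsilon H'(m)$ contributes $\epsilon sq^2/4$.

Condition on $\xi=\sqrt{\epsilon q}\,g$ and apply the shell version of (13), with $\hat\gamma(t)=\gamma(q+t)\ge s$. Up to an additive constant, the solution at site $i$, as a function of the total field $z$, is
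$$u\big(q+t,\,z-m_iK(t)\big)-m_iz+\tfrac12m_i^2K(t).$$
Evaluating at $t=0$ and $z=y_i+\xi_i$, the right side of (13) becomes
$$-\langle V(q,m)\rangle+\big\langle u(q,x+\xi)-u(q,x)-m\xi\big\rangle .$$
Now integrate over the independent $\xi_i$. By Taylor's formula, the last average contributes $\frac12\epsilon q\langle D(q,m)\rangle+O_T(\epsilon^{3/2})$. Adding $\sqrt{1-\epsilon}\,H(m)$ gives the required bound.

**The case $q\le r$.** The entropy inequality gives $\sqrt\epsilon\,E_Q\|J'\|-S(Q)/(sN)\le C\sqrt\epsilon$. Hence $G^\epsilon\le E_Q\mathcal F_J(m')+C\sqrt\epsilon$. The preceding argument, with $\epsilon=s=0$ and no entropy term, gives $E_Q\mathcal F_J(m')\le\mathcal F(m)+o_\delta(1)$. ∎

## Appendix D: The Shallow States

We begin the proof of Proposition 8 by showing that a shallow near-maximizer has nearly Gaussian cavity fields.

### 1. Reduction to critical points

If $q\le r^6$, then $G\le Cr^6+\eta$, and the conclusion holds because $Y_{\tilde T}\ge-r^6$ outside a negligible event.

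Otherwise round $q$ to a fine finite grid in $[r^6,r]$, and replace $m$ by the maximizer of $\mathcal F$ at that depth. Then $\mathcal F(m)\ge G-2\eta$. This maximizer lies in the open cube, because $V_a$ diverges at $\pm1$.

Put $x=V_a(q,m)$, so that $m=\phi(x)$ with $\phi=u_x(q,\cdot)$. Let $D_i=\phi'(x_i)$. Let $J^\perp$ and $A$ be the compressions to $m^\perp$ of $J$ and $\operatorname{diag}(1/D_i)$. For some multiplier $\lambda$,
$$Jm=x+\lambda m,\qquad \mathsf M:=A+\lambda-J^\perp\ge0 .$$
The equation gives $\lambda\le3$. Testing $\mathsf M$ on a vector supported on two sites with small $|m_i|$ gives $\lambda\ge-C$. Hence $\|x\|^2\le Cq$.

Let $w_i=m_i1_{|x_i|\le C_1}$, with $C_1$ so large that $\langle m,w\rangle\ge q/2$. By (9), uniformly in $N$ and $m$,
$$\mathcal F(m+\theta w)-\mathcal F(m)=\theta\,(\lambda-\langle D\rangle)\langle m,w\rangle+o(\theta).$$
The left side is at most $2\eta$ for both signs of $\theta$. So, if $\eta$ is small enough,
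$$\|x\|^2\le Cq,\qquad|\lambda-\langle D\rangle|\le r^6 .\tag{D1}$$

### 2. Counting the critical points

We use the Kac–Rice formula, as in the computations of the TAP complexity [19]. First we show that, under (D1),
$$\mathbb E\big[(\det\mathsf M)^2\,1_{\mathsf M\ge0}\big]^{1/2}\le e^{N\lambda^2/2+CNr^6}\prod_iD_i^{-1}.\tag{D2}$$
Let $\mathsf M_t=A+4r^6+t\lambda-\sqrt t\,J^\perp$ for $0\le t\le1$. The Sudakov–Fernique inequality and interlacing give
$$\mathbb E\lambda_{\max}(\sqrt tJ^\perp-A)\le\mathbb E\max_v\big\{2\sqrt{t/N}\,g\cdot v-v\cdot Av\big\}=\frac tN\operatorname{tr}A^{-1}\le t\langle D\rangle .$$
So $\mathsf M_t\ge2r^6$ except with exponentially small probability.

Let $\ell$ be a smooth function with bounded derivatives that equals $\ln$ on $[2r^6,\infty)$. Put $\mathsf g=N^{-1}\operatorname{tr}\ell'(\mathsf M_t)$. Gaussian integration by parts gives
$$\frac d{dt}\frac1N\mathbb E\operatorname{tr}\ell(\mathsf M_t)=\mathbb E\big[\lambda\mathsf g-\tfrac12\mathsf g^2\big]+o(1)\le\tfrac12\lambda^2+o(1).$$
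By interlacing, $\det\mathsf M_0\le e^{CNr^6}\prod_iD_i^{-1}$. The variable $\operatorname{tr}\ell(\mathsf M_1)$ is sub-Gaussian with a constant independent of $N$, and it bounds $\ln\det\mathsf M$ when $\mathsf M\ge0$. This proves (D2).

The vector $Jm$ is independent of $J^\perp$ and has covariance $qI+mm^{\mathsf T}/N$. With $b=\langle x,m\rangle/q$, its density at $x+\lambda m$ is
$$2^{-1/2}(2\pi q)^{-N/2}\exp N\Big(-\frac{\|x\|^2}{2q}-\frac{\lambda^2}2+\frac{(b-\lambda)^2}4\Big).$$
The product in (D2) is the Jacobian of $m\mapsto x$. So the expected number of local maxima obeying (D1) is at most
$$e^{CNr^6}\,E_0\Big[e^{N(b-\langle D\rangle)^2/4};\ \|\phi(x)\|^2=q+o(1),\ \|x\|^2\le Cq\Big].\tag{D3}$$
Here $E_\omega$ means that the $x_i$ are independent centered Gaussians of variance $q(1+\omega)$. We have thickened the constraint surface by dilating $x$ by a factor $1+O(1/N)$. This costs a polynomial factor, since the radial derivative $2\langle xmD\rangle$ is bounded below independently of $N$.

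Conditions on site averages of $x$ can be kept inside (D3). By the Cauchy–Schwarz inequality, a condition on $J^\perp$ that has probability at most $p$ given $x$ multiplies the bound by $\sqrt p$.

### 3. The law of the fields

Write $\|x\|^2=q\sigma^2=q(1+\omega)$. Under $E_0$ this variable has rate function $\frac12(\omega-\ln(1+\omega))\ge\frac12(\sigma-1)^2$. By Lemma 4(b), $\langle D\rangle=1+O(q)$ and $1-Cq\le b\le\sigma+o(1)$. Hence $|\omega|>Cr$ contributes at most $e^{-cNr^2}$ to (D3).

Divide the remaining range of $\omega$ into intervals of length $1/N$. On each of them pass from $E_0$ to $E_\omega$. The weight in (D3) becomes
$$\mathcal W=\exp N\big(\tfrac14(b-\langle D\rangle)^2-\tfrac14\omega^2+O(|\omega|^3)+o(1)\big).$$

Say that $\psi$ has *order $k$* if $|\psi(x)|\le C(q+x^2)\min(1,r+x^2)^{k-1}$. In the variable $z=x/\sqrt q$, the ratio $\psi/(qr^{k-1})$ is bounded both by $C(1+z^2)^k$ and by $Cr^{1-k}(1+z^2)$. Its centered Laplace transform is thus at most $e^{C\theta^2}$ for $|\theta|\le cr^{k-1}$, and
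$$P_\omega\big(|\langle\psi\rangle-E_\omega\psi|>y\,qr^{k-1}\big)\le2e^{-cN\min(y^2,\,yr^{k-1})}.\tag{D4}$$

The functions $\psi_1=\phi^2-x^2$ and $\psi_2=x(\phi-x)-q(\phi'-1)$ have order 2. On the event in (D3), up to $o(1)$,
$$\langle\psi_1\rangle=-q\omega,\qquad\langle\psi_2\rangle=q\,(b-\langle D\rangle-\omega).$$
Lemma 4(b) gives $E_\omega\psi_1=2\kappa q^2(\sigma^2-\sigma^4)+O(q^3)=O(qr^2)$. Integration by parts gives $E_\omega\psi_2=q\omega\,E_\omega(\phi'-1)=O(q|\omega|r^2)$.

Let $y\,qr$ be the larger of the two deviations $|\langle\psi_j\rangle-E_\omega\psi_j|$. Then
$$y\le C,\qquad|\omega|\le Cr^2+yr,\qquad|b-\langle D\rangle|\le|\omega|(1+Cr^2)+yr .$$
The terms $\omega^2/4$ cancel in $\mathcal W$, leaving
$$\mathcal W\le\exp CN(r^6+r^3y+r^2y^2).$$
By (D4), the second moment of $\mathcal W$ on our event is at most $e^{CNr^6}$.

One more use of the Cauchy–Schwarz inequality excludes any condition of probability $e^{-KNr^6}$, if $K$ is a large enough constant. So, outside probability $e^{-Nr^6+o(N)}$, our maximizer has the following two properties.

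- **(i)** We have $|\omega|\le Cr^2$, and $\langle\psi(x)\rangle=E_\omega\psi+O(qr^{k+2})$ for each of the finitely many functions of order $k\le4$ used below.
- **(ii)** The matrix $J^\perp$ avoids a prescribed event whose probability given $x$ is at most $e^{-KNr^6}$.

Apply (i) to $(q+x^2)\min(1,r+x^2)^6$, which has order 4. With Hölder's inequality we obtain, for $0\le j\le6$,
$$\big\langle(q+x^2)\min(1,r+x^2)^j\big\rangle\le Cqr^j,\qquad\big\langle(r+m^2)^{j+1}\big\rangle\le Cr^{j+1}.\tag{D5}$$

## Appendix E: Moving a State to Another Temperature

Tildes refer to the temperature $\tilde T$. Put $\varrho=\kappa/\tilde\kappa$ and
$$\hat V(t,a)=\varrho^{-1}\tilde V(\varrho t,\sqrt\varrho\,a),\qquad\hat{\mathcal F}(v)=H(v)-\langle\hat V(\|v\|^2,v)\rangle .$$
Then $\tilde\kappa\tilde{\mathcal F}(\sqrt\varrho\,v)=\kappa\hat{\mathcal F}(v)$. We construct $v$ with $\hat{\mathcal F}(v)\ge\mathcal F(m)-Cr^6$.

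### 1. The difference of the potentials

The function $\hat V$ solves (9) with $\hat D=1/\hat V_{aa}$ and $\hat\gamma(t)=\varrho\tilde\gamma(\varrho t)=\gamma(t)+O(t^2)$. At $t=0$, both $V$ and $\hat V$ equal $a^2/2+\kappa a^4/12+O(a^6)$. Near the origin, $\Delta=V-\hat V$ satisfies
$$\Delta_t=-\tfrac12D\hat D\,\Delta_{aa}+\tfrac12(\gamma-\hat\gamma)(a^2-t),\qquad D\hat D=1+O(t+a^2).\tag{E1}$$
Let $\alpha$ be the coefficient of $a^6$ in $\Delta(0,a)$. Integrate (E1) successively for $\partial_a^4\Delta$, $\partial_a^2\Delta$ and $\Delta$ at $a=0$. This gives, for $j\le2$,
$$\partial_a^j(\Delta-\alpha\mathcal H_6)=O\big((t+a^2)^{4-j/2}\big),\qquad\mathcal H_6=a^6-15a^4t+45a^2t^2-15t^3 .$$
Cut $\Delta$ off smoothly outside a small fixed interval $|a|\le a_0$. For $t\le q$, the martingale $M_t$ lies outside this interval with probability at most $2e^{-c/q}$.

By Itô's formula, (E1) and $EM_t^2=t$,
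$$\frac d{dt}E\Delta(t,M_t)=-\tfrac12E\big[D^2\hat D\,\Delta_{aa}^2;\,|M_t|\le a_0\big]+O(t^5)=-10800\,\alpha^2t^4+O(t^5).$$
Here we used $M_t=W_t+O(t^{3/2})$ in every $L^p$. Hence
$$E\Delta(q,M_q)=-2160\,\alpha^2q^5+O(q^6),\qquad\tfrac12E\Delta_a(q,M_q)^2=2160\,\alpha^2q^5+O(q^6).\tag{E2}$$
*These two fifth-order terms cancel.* The first is the loss from using the same state at the other temperature. The second will be regained by correcting the state.

To transfer (E2) to site averages, let $\psi(x)=(\Delta+\frac12\Delta_a^2)(q,\phi(x))$, which has order 3. Let $\bar X$ solve $d\bar X=\gamma\bar X\,dt+dW$ with $\bar X_0=0$. Then $\bar X_q$ is Gaussian of variance $q(1+O(q^2))$, and $X_q-\bar X_q=O(q^{7/2})$ in every $L^p$. Since $|\psi'|\le C(q+x^2)^{5/2}$, we get $E\psi(\bar X_q)=O(q^6)$.

Moreover $\psi=\alpha\mathcal H_6(q,x)+O((q+x^2)^4)$ and $E_\omega\mathcal H_6=15(q\omega)^3$. So $E_\omega\psi$ varies by $O(r^6)$ over $|\omega|\le Cr^2$. By (i),
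$$\big\langle\Delta(q,m)+\tfrac12\Delta_a(q,m)^2\big\rangle=O(r^6).\tag{E3}$$

Let $h=\Delta_a(q,m)-\theta m$ be the projection of $\Delta_a(q,m)$ on $m^\perp$. Since $E_\omega[x\,\partial_x\mathcal H_6]=O(q^3\omega^2)$, property (i) gives $\theta=O(r^3)$. With (D5),
$$|h_i|\le C|m_i|(r+m_i^2)^2,\qquad\|h\|^2\le Cqr^4,\qquad\|h\|^2=\langle\Delta_a^2\rangle+O(r^7).\tag{E4}$$

### 2. The correction

If $h=0$, take $w=0$. Otherwise let $e_0=h/\|h\|,e_1,\dots$ be the Lanczos vectors of $J^\perp$. Put $k=\lceil1/r\rceil$ and
$$w=\|h\|\sum_{j<k}(1-j/k)\,e_j ,\qquad\|w\|^2\le k\|h\|^2\le Cqr^3 .$$
Given $x$, the following estimates fail with probability at most $e^{-KNr^6}$ if their constants are large enough. By (ii) we may assume them.

In the Lanczos basis $J^\perp$ is tridiagonal, with Gaussian diagonal entries and $\chi$-distributed off-diagonal entries [20]. The first $k+1$ of these are $O(r^3)$ and $1+O(r^3)$ respectively. Therefore
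$$(2-J^\perp)w=h+\frac{\|h\|}k(e_0-e_k)+O(r^3\|w\|).$$
It follows that
$$\|(2-J^\perp)w\|\le Cr^{5/2},\qquad\langle h,w\rangle-\tfrac12\langle w,(2-J)w\rangle=\tfrac12\|h\|^2+O(r^6).\tag{E5}$$

By rotation invariance, $w-h$ is uniform on a sphere of radius $\tau\le Cr^2$ in $\{m,h\}^\perp$. So $w=h+\tau g+O(r^5)$ in norm, with $g$ a standard Gaussian vector. Since $\langle m^2-q\rangle=0$, Gaussian and Bernstein bounds give
$$|\langle(m^2-q)g^2\rangle|\le Cr^3,\qquad|\langle(m^2-q)hg\rangle|\le Cr^3\|h\|,$$
$$\langle(q+m^2)^2g^2\rangle\le Cr^2,\qquad\langle\min(g^2,r^4g^4)\rangle\le Cr^3 .$$
Combining these with (D5) and (E4),
$$|\langle(m^2-q)w^2\rangle|+\langle(q+m^2)^2w^2\rangle\le Cr^6,\qquad\langle\min(w^2,w^4)\rangle\le Cr^7 .\tag{E6}$$

### 3. The new state

Let $\mathcal S$ be the set of sites where $|x_i|$ or $|w_i|$ exceeds $a_0/4$. Define
$$v=(m+w)1_{\mathcal S^c},\qquad z=(m+w)1_{\mathcal S}.$$
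By (D5) and (E6), $\langle(1+x^2+w^2)1_{\mathcal S}\rangle\le Cr^7$.

For the energy, use $Jm=x+\lambda m$ and $Jw=J^\perp w+m\langle x,w\rangle/q$, where $|\langle x,w\rangle|\le Cq$. With (E5) and $\|z\|\le Cr^{7/2}$, these give $\langle J(m+w),z\rangle=O(r^6)$. Hence
$$H(v)=H(m)+\langle x,w\rangle+\tfrac12\langle w,Jw\rangle+O(r^6).$$

For the potential, the new depth is $\hat q=q+\|w\|^2+O(r^7)$. By (9) and Lemma 4(b), $\langle\hat V_t(t,v)\rangle=\frac12+O(r^2)$ for $t$ between $q$ and $\hat q$. Off $\mathcal S$, Taylor's formula gives
$$\hat V(q,m+w)=V-\Delta+(x-\Delta_a)w+\tfrac12\big(1+\kappa(m^2-q)\big)w^2+O\big((q+m^2)^2w^2+|m||w|^3+w^4\big),$$
with $V,\Delta,\Delta_a$ evaluated at $(q,m)$.

By (E6) and the Cauchy–Schwarz inequality, $\langle m^2w^2\rangle\le Cr^5$ and $\langle|m||w|^31_{\mathcal S^c}\rangle\le Cr^6$. So the remainder and the $\kappa$ term average to $O(r^6)$. The sites in $\mathcal S$ contribute $O(r^7)$. Altogether,
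$$\hat{\mathcal F}(v)=\mathcal F(m)+\langle\Delta(q,m)\rangle+\langle h,w\rangle-\tfrac12\langle w,(2-J)w\rangle+O(r^6).$$
By (E3)–(E5), this equals $\mathcal F(m)+O(r^6)$.

Finally, (i), (D5) and (E6) give $\langle v^4\rangle=3\hat q^2+O(r^3)$ and $\langle v^6\rangle=O(r^3)$. Apply (12) and Lemma 9 below to the state $\sqrt\varrho\,v$ at temperature $\tilde T$. Taking $\eta\le r^6$, we get
$$Y_{\tilde T}\ge\kappa\hat{\mathcal F}(v)-Cr^6\ge\kappa G-C'r^6 .$$
This proves Proposition 8. ∎

## Appendix F: A Lower Bound on the TAP Correction

**Lemma 9.** *Let $\nu$ be a finitely supported law on $(-1,1)$ with second moment $q=O(r)$, fourth moment $3q^2+O(r^3)$ and sixth moment $O(r^3)$. For small $r$,*
$$\mathcal T(\nu)\ge\mathcal P-\int V(q,a)\,d\nu(a)-Cr^6 .$$

*Proof.* We exhibit a trial martingale, in the spirit of the dual formulas of [21]. Start the diffusion at time $q$ with $M_q\sim\nu$. Put $\Gamma_\nu(t)=E_\nu M_t^2$ and $\varepsilon=r^3$.

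**Step 1: comparison of $\Gamma_\nu$ and $\Gamma$.** We claim that
$$\Gamma_\nu'(t)=\Gamma'(t)\,(1+O(\varepsilon))\qquad\text{for all }t\ge q .\tag{F1}$$
Let $g(t',x)=E[D_t^2\mid X_{t'}=x]$. It suffices to bound $g(q,\cdot)$ and its first six derivatives by $C\Gamma'(t)$. Indeed, $g$ is even, and the second, fourth and sixth moments of $\nu$ and of $M_q$ agree up to $O(\varepsilon)$. Taylor's formula in $a=u_x(q,x)$ then gives (F1).

For $t\le t_0$ the bounds follow from Lemma 4(a), as $\Gamma'=1$. For $t>t_0$, the function $g(t',\cdot)$ is nonincreasing in $|x|$, by monotone coupling of $|X|$. Transition density bounds for a bounded drift give
$$\sup_xg(t_0/2,x)\le C\int_{-1}^1g(t_0,y)\,dy\le C\,Eg(t_0,X_{t_0})=C\Gamma'(t).$$
Parabolic smoothing on $[q,t_0/2]$ gives the derivative bounds.

**Step 2: a time change.** Both $\Gamma$ and $\Gamma_\nu$ increase strictly to $1$ as $t\to\infty$. Define $\vartheta(t)$ on $[q,1]$ by $\Gamma_\nu(\vartheta(t))=\Gamma(t)$. Integrating (F1) up to infinity gives $|\Gamma(\vartheta)-\Gamma(t)|\le C\varepsilon(1-\Gamma(t))$.

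The function $\ln\Gamma'$ vanishes on $[0,q_*]$. Beyond $q_*$ it is $C\beta^2$-Lipschitz, by the explicit form of $u$. By Lemma 4(d), $c\le\Gamma'\le C$ on $[0,1+T^2]$. Hence
$$|\vartheta-t|\le C\varepsilon\,(1-\Gamma(t))\le C\varepsilon\,(1-t+2T^2).\tag{F2}$$
In particular $\vartheta_1=\vartheta(1)\ge q_*$. If $\max(t,\vartheta)>q_*$, then $|\vartheta-t|\le C\varepsilon T^2$. So in all cases $\vartheta'=\Gamma'(t)/\Gamma'_\nu(\vartheta)=1+O(\varepsilon)$.

**Step 3: the value of the trial martingale.** Put $a_t=M_{\vartheta(t)}$. Then $E_\nu a_t^2=\Gamma(t)$ and $da=D_\vartheta\sqrt{\vartheta'}\,dB$ for a Brownian motion $B$. For any competitor $\hat\gamma$, the control representation [17] gives
$$\hat u(q,x)\ge E_\nu\Big[u\Big(1,\,x+\int_q^1\hat\gamma a\,dt+B_1-B_q\Big)-\frac12\int_q^1\hat\gamma a^2dt\ \Big|\ a_q\Big].$$
Use $u(1,y)\ge a_1y-u^*(1,a_1)$, and then use (7) to replace $\hat\gamma$ by $\gamma$. With $d(t)=E_\nu D_t$, we obtain
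$$\mathcal T(\nu)\ge\int_q^1d(\vartheta)\sqrt{\vartheta'}\,dt-E_\nu u^*(1,a_1)+\frac12\int_q^1\gamma\,(\Gamma-t)\,dt .$$
By Itô's formula,
$$E_\nu u^*(1,a_1)=\int u^*(q,a)\,d\nu+\int_q^{\vartheta_1}\big(d+\tfrac12\gamma\Gamma_\nu\big)dt-\tfrac\beta2(\vartheta_1-1).$$
Write $\sqrt{\vartheta'}-\vartheta'=\frac12(1-\vartheta')-\frac12(1-\sqrt{\vartheta'})^2$. Integrate by parts, using $d'=-\gamma\Gamma_\nu'$ and $d(\vartheta_1)=\beta(1-\Gamma(1))$. The boundary terms cancel, and we find
$$\mathcal P-\int V\,d\nu-\mathcal T(\nu)\le\frac12\int_q^1d(\vartheta)\big(1-\sqrt{\vartheta'}\big)^2dt+\frac12\int_q^1\Gamma'(t)\int_{\vartheta(t)}^t\big(\gamma(t')-\gamma(\vartheta(t))\big)\,dt'\,dt .$$
The first term is $O(\varepsilon^2)$, because $d(t)\le d(q)\le C$. By (F2) and Fubini's theorem, the second is at most $C\varepsilon^2\int(1-t+T^2)^2\,d\gamma(t)$. This is $O(\varepsilon^2)$, since $\int(1-t)\,d\gamma=\chi(0)=1$ and $\int d\gamma=\beta$. ∎
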